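\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,tcolorbox,enumitem,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hub}{\mathrm{Hub}}
\newcommand{\Iso}{\texttt{IsoUCB}}
\newcommand{\HubUCB}{\texttt{HuberUCB}}

\title{Symmetric Bandits Corrupted by Nature:\\ The Minimax Influence Function and a Scale-Free Optimistic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
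We study bandits whose rewards are symmetric, possibly heavy-tailed, and replaced by arbitrary outliers with probability $\eps$. \HubUCB\ handles such rewards with Huber's influence function, which was derived for Gaussian inliers. We ask which influence function is right when only symmetry and a $q$-th moment are assumed.
First, we determine \textit{the minimax estimation error with its sharp constant}, for every $q>0$ and every ratio between a small corruption level and a small sampling error. The optimal influence function solves the Riccati equation $\varphi'=\lambda+\varphi^2-x^q$ and is constant beyond its first maximum.
Next, we show that under a variance bound no tuning of Huber's estimator attains this constant unless corruption is negligible. It loses a factor of at least $3/2$ when corruption dominates.
Finally, we construct one estimator that attains the sharp constant for all $q$ at once, without knowing $q$ or the scale. The resulting algorithm, \Iso, has logarithmic regret on gaps above $(2\sqrt3+O(\eps))\sigma\eps$. This threshold is optimal, and so is the algorithm's worst-case regret constant for small gaps.
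\end{abstract}

\section{Introduction}
In the model of \textit{Bandits corrupted by Nature} \citep{basu}, arm $i$ returns a sample of $(1-\eps)P_i+\eps H_i$. The inlier law $P_i$ has variance $\sigma_i^2$, the outlier law $H_i$ is arbitrary, and regret is measured on the inliers. For general inliers, corruption can hide gaps of order $\sigma_i\sqrt\eps$. For \emph{symmetric} inliers, Corollary~1 of \citet{basu} does much better: \HubUCB\ has logarithmic regret once the gap exceeds a multiple, at least $32$, of $\sigma_i\eps$.

That algorithm relies on Huber's clipping function $\psi_\beta(x)=\max(-\beta,\min(x,\beta))$, whose optimality theory concerns a Gaussian law of known scale \citep{huber64,huber68}. Here we develop the corresponding theory for the inliers on which the corollary actually uses it.

\paragraph{A Motivating Example: Rewards on a Lattice.}
Counts and ratings can be symmetric without being unimodal. If the inliers are $\mu\pm\sigma$ with equal probabilities, any positive amount of corruption can move the median by $\sigma$. Huber's estimator has a similar defect when $\beta<\sigma$. A larger $\beta$ gives more weight to the outliers, and the inliers can still put mass $\sigma^2/\beta^2$ where $\psi_\beta$ is flat. Thus an influence function has to resist both the outliers and the unknown shape of the inliers.

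\paragraph{Our Contributions.} The paper is organized around three questions.
\begin{tcolorbox}
\begin{enumerate}[nosep,leftmargin=*]
\item What is the exact joint cost of corruption and heavy tails for symmetric rewards?
\item Does Huber's estimator, optimally tuned, pay only this cost?
\item Can an efficient bandit algorithm pay only this cost without knowing the scale?
\end{enumerate}
\end{tcolorbox}

\noindent\textit{1. The minimax influence function.} Consider $m$ samples, confidence $1-\delta$, and inliers with $q$-th central moment at most $\sigma^q$. Put $\tau=\sqrt{2\log(1/\delta)/m}$. As $\eps,\delta,\tau\to0$ at arbitrary relative speeds, the minimax error is
\[(1+o(1))\,\sigma R_q(\eps,\tau),\]
where $R_q$ is given by a Riccati equation (Theorem~\ref{th:lower} and Corollary~\ref{cor:est}). For $q=2$, it runs from $R_2(\eps,0)=\sqrt3\,\eps$ to $R_2(0,\tau)=\tau$. Along the way, the optimal influence function deforms from a cubic into the identity.

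\noindent\textit{2. Suboptimality of Huber's estimator.} Under a variance bound, Huber's estimator has a strictly larger constant unless $\eps/\tau\to0$ (Theorem~\ref{th:huber}).

\noindent\textit{3. An optimal scale-free algorithm.} We test each candidate centre against all monotone influence functions simultaneously, which costs nothing to first order (Theorem~\ref{th:conc}). The resulting algorithm, \Iso, takes only $\eps$ as input and runs in near-linear time. Its regret is logarithmic whenever $\eps<1/3$ and
\begin{equation}\label{eq:D}
\Delta_i>D(\eps)\,\sigma_i,\qquad D(\eps)\triangleq\frac{2\sqrt3\,\eps}{\sqrt{1-2\eps-3\eps^2}}.
\end{equation}
For small gaps, its worst-case coefficient of $\log n$ equals that of our lower bound (Theorems~\ref{th:lower} and~\ref{th:regret}).

The proofs are collected in the Appendix.

\section{Related Work}
Table~\ref{tab} places our results among three lines of work.

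\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|c|c|c|}
\hline
Work & Inliers & Corruption & Sharp constant & Regret\\\hline\hline
This paper & Symmetric, any moment & Yes & Yes & Yes\\\hline
\citet{basu} & Finite variance & Yes & No & Yes\\\hline
\citet{crimed} & Gaussian, known variance & Yes & Yes & Yes\\\hline
\citet{tamas} & Symmetric, $q>1$ & No & No & Yes\\\hline
\citet{huber68} & Gaussian, known variance & Yes & Yes & No\\\hline
\citet{novikov,peng} & Symmetric, heavy-tailed & Yes & No & No\\\hline
\citet{catoni,lee} & Finite variance & No & Yes & No\\\hline
\end{tabular}
\caption{Guarantees under corruption and heavy tails.}\label{tab}
\end{table}

\noindent\textit{Corrupted and symmetric bandits.} \citet{basu} prove separate lower bounds for heavy tails and for corruption. \citet{crimed} give a generic lower bound and attain it for Gaussian inliers of known variance. Without corruption, \citet{tamas} obtain regret $O(\log^2n)$ for symmetric rewards with unknown moments. \citet{do} obtain $O(\log n)$ for integrable rewards under a condition weaker than symmetry.

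\noindent\textit{Robust mean estimation.} Sharp constants for moment classes without corruption are due to \citet{catoni}, \citet{lee} and \citet{parys}. \citet{gupta} treat corruption in the infinite-sample limit, where the error without symmetry has order $\sqrt\eps$. Symmetry makes the dependence on $\eps$ linear, and Huber-type estimators attain this order \citep{novikov,peng}. To our knowledge, neither the sharp constant nor the optimal influence function was known for symmetric moment classes under corruption.

\noindent\textit{Classical robust statistics.} We borrow several ideas. Least favourable corrupted pairs come from \citet{huber68}, and their use on shrinking neighbourhoods is developed in \citet{rieder}. Riccati equations are familiar from the minimization of Fisher information \citep{huber64}, including under moment constraints \citep{shevlyakov,ernst}. Our extremal densities differ in having jumps, whose height is fixed by the corruption level. Our confidence bound inverts signed-rank statistics, as in \citet{hodges}. Data-dependent monotone scores appear in \citet{eeden}, order-restricted tests of symmetry in \citet{dykstra}, and estimation by testing candidate centres in \citet{compton}. Smoothing by a uniform variable is a standard route to the concentration--variance inequality of \citet{levy}.

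\section{Symmetric bandits corrupted by Nature: Problem formulation}
\noindent\textbf{Notations.} For $q>0$, let $\|Y\|_q=(\E|Y|^q)^{1/q}$. Let $\cS_q(\sigma)$ be the set of laws that are symmetric about some centre $\mu$ and satisfy $\|X-\mu\|_q\le\sigma$. An \emph{$\eps$-corruption} of $P$ is a law $(1-\eps)P+\eps H$. We write $\cG$ for the set of continuous, odd, nondecreasing functions $g:\R\to[-1,1]$. Throughout, $V$ is uniform on $[-1,1]$ and independent of everything else.

\paragraph{Problem Formulation.} There are $k\ge2$ arms. Each pull of arm $i$ returns an independent sample from an $\eps$-corruption of a law $P_i$ that is symmetric about $\mu_i$. Let $\mu_\star=\max_i\mu_i$ and $\Delta_i=\mu_\star-\mu_i$, and let $T_i(n)$ count the pulls of arm $i$ in $n$ rounds. The regret is $\sum_i\Delta_i\E[T_i(n)]$. This is the corrupted regret of \citet{basu} whenever the inliers have means.

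\paragraph{Minimax error.} Let $r_q^*(m,\eps,\delta)$ be the infimum of the $r$ for which some estimator satisfies $\P(|\hat\mu-\mu|>r)\le\delta$, given $m$ samples from any $\eps$-corruption of any law in $\cS_q(1)$. For $\cS_q(\sigma)$ the error is multiplied by $\sigma$. We study this quantity in the regime
\begin{equation}\label{eq:regime}
\eps\to0,\qquad\delta\to0,\qquad\tau\triangleq\sqrt{2\log(1/\delta)/m}\to0.
\end{equation}

\begin{remark}[What is known to the learner]
Our lower bounds allow knowledge of $\eps$, $q$ and $\sigma$. Our upper bounds use only $\eps$. We assume neither a density nor unimodality, and for $q<1$ the inliers need not have a mean.
\end{remark}

\section{Lower bounds for estimators and uniformly good policies}
\paragraph{Least favourable inliers.} Fix $q>0$. For $\lambda>0$, consider
\begin{equation}\label{eq:riccati}
\varphi'(x)=\lambda+\varphi(x)^2-x^q\quad(x\ge0),\qquad\varphi(0)=0.
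\end{equation}
Let $a_\lambda$ be the first zero of $\varphi'$. Let $\varphi_\lambda$ be the odd function that follows this solution on $[0,a_\lambda]$ and is constant on $[a_\lambda,\infty)$. Let $W$ have density
\[f_\lambda(x)\ \propto\ \exp\Big(-2\int_0^x\varphi_\lambda\Big)\mathbf 1\{|x|\le a_\lambda\},\]
and put
\[\alpha_\lambda=2\|W\|_q\,f_\lambda(a_\lambda),\qquad\gamma_\lambda=2\|W\|_q\,\|\varphi_\lambda(W)\|_2.\]
For the normalized variable $\overline W_\lambda=W/\|W\|_q$, the number $\alpha_\lambda$ is the total height of the two jumps of the density, and $\gamma_\lambda^2$ is the Fisher information of its smooth part.

\begin{Lemma}[The Riccati family]\label{lem:ode}
There is $\lambda_q\in(0,\infty]$ such that $a_\lambda$ exists for $0<\lambda<\lambda_q$. On this interval, $\alpha_\lambda/\gamma_\lambda$ takes every value in $(0,\infty)$. Moreover, if $\widetilde\gamma_\lambda$ is defined like $\gamma_\lambda$ but without the indicator in $f_\lambda$, then $\widetilde\gamma_\lambda/\gamma_\lambda\to1$ as $\lambda\uparrow\lambda_q$.
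\end{Lemma}

For $\eps,\tau>0$, choose $\lambda$ with $\alpha_\lambda/\gamma_\lambda=\eps/\tau$ and define
\[R_q(\eps,\tau)\triangleq\frac{\eps}{\alpha_\lambda}=\frac{\tau}{\gamma_\lambda},\qquad\qquad R_\Hub(\eps,\tau)\triangleq\inf_{b>1}\frac{b\eps+\tau}{1-b^{-2}}.\]

\begin{Lemma}[Properties of $R_q$]\label{lem:R}
The value $R_q(\eps,\tau)$ does not depend on the choice of $\lambda$.
\begin{enumerate}[label=(\alph*),nosep]
\item $R_q$ is homogeneous of degree one and strictly increasing in each variable. It extends continuously to $[0,\infty)^2$, where it vanishes only at the origin, and $R_q(\eps,0)=(q+1)^{1/q}\eps$.
\item If $\eps,\tau>0$ and $0<\|Z\|_q<\infty$, then a rescaling $g\in\cG\cap C^1$ of $\varphi_\lambda$ satisfies
\[R_q(\eps,\tau)\,\|Z\|_q\,\E g'(Z)\ \ge\ \eps+\tau\|g(Z)\|_2.\]
\item We have $\max(\sqrt3\eps,\tau)\le R_2(\eps,\tau)\le\sqrt3\eps+\frac32\tau$ and $R_2(0,\tau)=\tau$. If $\eps>0$, then $R_2(\eps,\tau)<R_\Hub(\eps,\tau)$.
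\end{enumerate}
\end{Lemma}

Part (b) bounds the bias plus the fluctuation of the M-estimator built on $\varphi_\lambda$, for every inlier shape. For $q=2$, the solution of \eqref{eq:riccati} at $\lambda=1$ is $\varphi(x)=x$, which gives the empirical mean. For small $\lambda$, the term $\varphi^2$ is negligible and the solution is close to $\lambda x-x^3/3$. This cubic gives an exact result at fixed $\eps$.

\begin{Lemma}[Exact minimax bias]\label{lem:bias}
Let $0<\eps<1/2$, $r=\sqrt3\sigma\eps/\sqrt{1-2\eps}$ and $b^2=3\sigma^2+r^2$. Let $g\in\cG$ equal $\frac32(x/b)-\frac12(x/b)^3$ on $[-b,b]$. Under any $\eps$-corruption of a law in $\cS_2(\sigma)$, every root $\theta$ of $\E g(\theta-X)=0$ satisfies $|\theta-\mu|\le r$. If $1/\eps$ is an integer, two laws in $\cS_2(\sigma)$ with centres $2r$ apart have a common $\eps$-corruption.
\end{Lemma}

\noindent\textbf{Consequences of Lemma~\ref{lem:bias}.}

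\noindent 1. \textit{Indistinguishability.} The gap $2r$ is exactly $\sqrt3$ times the threshold $2\sigma\eps/\sqrt{1-2\eps}$ that \citet{basu} obtain from corrupted Bernoulli laws.

\noindent 2. \textit{A necessary gap.} Give the common corruption to two arms. This produces two instances with gap $2r$, identical observations and opposite best arms. No policy has sublinear regret on both, so uniform goodness can only be required above a threshold. We use $D(\eps)\sigma=2r(1+O(\eps^2))$.

\begin{definition}[Uniformly good policies]\label{def:good}
Fix $\sigma>0$ and $\eps<1/3$. A policy is uniformly good if $\E[T_i(n)]=o(n^c)$ for every $c>0$ and every suboptimal arm, on all instances with inliers in $\cS_2(\sigma)$ whose nonzero gaps exceed $D(\eps)\sigma$.
\end{definition}

Such policies exist by Theorem~\ref{th:regret}. In the lower bounds, Nature spends its outliers on hiding the jumps of the inlier density, so that the learner has to rely on the smooth part.

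\begin{Lemma}[Control of the likelihood ratio]\label{lem:pair}
Let $f$ be an even density with support $[-a,a]$, where $a\le\infty$. Suppose that $S=-(\log f)'$ is bounded and Lipschitz on the support, and that $\gamma^2=\int S^2f>0$. For small $d>0$ there are $\eta\ge0$ and laws $Q_0,Q_1$ such that $Q_j$ is an $\eps$-corruption of $f(\cdot-jd)$ for all $\eps\ge\eta$. Here $\eta=0$ if $a=\infty$, and $\eta\sim f(a)d$ otherwise. As $d\to0$, the function $\ell=\log(dQ_1/dQ_0)$ satisfies
\[\|\ell\|_\infty=O(d),\qquad\Var_{Q_0}\ell\sim\gamma^2d^2,\qquad\KL(Q_0,Q_1)\sim\gamma^2d^2/2.\]
\end{Lemma}

For $0<x<1/\sqrt3$, define $\Gamma(x)$ by $R_2(x,\Gamma(x))=1$. By Lemma~\ref{lem:R}, $\Gamma$ is continuous and $\frac23(1-\sqrt3x)\le\Gamma(x)\le1$.

\begin{Theorem}[Lower bounds]\label{th:lower}
\textbf{(a) Estimation.} In regime \eqref{eq:regime}, for every $q>0$,
\[r_q^*(m,\eps,\delta)\ge(1-o(1))R_q(\eps,\tau).\]
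\textbf{(b) Regret.} Fix $x\in(0,1/\sqrt3)$, and let $\Delta/\sigma\to0$ with $2\eps\sigma/\Delta=x$. There are instances with inliers in $\cS_2(\sigma)$ and $k-1$ arms of gap $\Delta$ on which every uniformly good policy satisfies, for each of these arms,
\[\liminf_{n\to\infty}\frac{\E[T_i(n)]}{\log n}\ge\frac{(2-o(1))\,\sigma^2}{\Delta^2\,\Gamma(x)^2}.\]
\end{Theorem}

Let $\Hub_\beta$ be any root $\theta$ of $\sum_{j\le m}\psi_\beta(X_j-\theta)=0$.

\begin{Theorem}[Lower bound for Huber's estimator]\label{th:huber}
In regime \eqref{eq:regime}, suppose that $\eps/\tau$ is bounded away from zero. For any deterministic tuning $\beta=\beta(m,\eps,\delta)>0$ and any $y\in(0,1)$, there is eventually an $\eps$-corruption of a law in $\cS_2(1)$ under which
\[\P\big(\Hub_\beta-\mu>yR_\Hub(\eps,\tau)\big)>\delta.\]
\end{Theorem}

By Lemma~\ref{lem:R}(c), $R_\Hub$ exceeds $R_2$, which we attain below. When corruption dominates, $R_\Hub(\eps,0)=\frac{3\sqrt3}{2}\eps=\frac32R_2(\eps,0)$.

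\section{Robust bandit algorithm: A scale-free confidence bound and upper bound on the regret}
\subsection{Testing against all monotone influence functions}
Using $\varphi_\lambda$ directly would require $q$ and $\sigma$. We let the data choose the function instead. Write $P_m$ for the average over $X_1,\dots,X_m$. For $L\ge1$, set
\[\tau_L=\sqrt{2L/m},\qquad\tau_+=\tau_L(1+L^{-1/4}),\qquad\eps_+=\eps+\tau_L\big(\sqrt\eps+\tau_L/3+2L^{-1/4}\big),\]
and define
\[\Lambda(\theta)=\sup_{g\in\cG}\Big\{P_m\,g(\theta-X)-\tau_+\sqrt{P_m\,g(\theta-X)^2}\Big\},\qquad U_L=\sup\{\theta:\Lambda(\theta)\le\eps_+\}.\]
The bound $U_L$ may be $+\infty$. It is nondecreasing in $L$ and equivariant under increasing affine maps.

\begin{Lemma}[Monotonicity]\label{lem:mono}
$\Lambda$ is nondecreasing and left-continuous. Hence $U_L<\theta$ if and only if $\Lambda(\theta)>\eps_+$.
\end{Lemma}

\subsection{Concentration in the corrupted setting}
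\begin{Theorem}[Validity and width]\label{th:conc}
Let $X_1,\dots,X_m$ be i.i.d.\ from an $\eps$-corruption of the law of $\mu+Y$, where $Y$ is symmetric about $0$.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $\P(U_L<\mu)\le3e^{-L}$.
\item Let $\Delta,\zeta>0$ and $\omega=\tau_++\zeta$. Suppose that, for some $q>0$,
\begin{equation}\label{eq:power}
(1-\eps-\sqrt\omega)\,\Delta\ \ge\ \|Y+\Delta V\|_q\;R_q\big(\eps+\eps_++\omega\sqrt\eps+2\omega^{3/2},\ \omega\big).
\end{equation}
Then $\P(U_L\ge\mu+\Delta)\le2e^{-m\zeta^2/2}$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}[One estimator is minimax for all moments]\label{cor:est}
Let $L=\log(10/\delta)$ and $\hat\mu=\frac12\big(U_L(X_1,\dots,X_m)-U_L(-X_1,\dots,-X_m)\big)$, with $\hat\mu=0$ if a term is infinite. In regime \eqref{eq:regime}, for every $q>0$,
\[\P\big(|\hat\mu-\mu|>(1+o(1))\,\sigma R_q(\eps,\tau)\big)\le\delta,\]
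uniformly over $\sigma>0$ and over $\eps$-corruptions of laws in $\cS_q(\sigma)$. In particular, $r_q^*(m,\eps,\delta)\sim R_q(\eps,\tau)$.
\end{Corollary}

\noindent\textbf{Discussion.}

\noindent\textit{1. Cost of adaptation.} The supremum over $\cG$ costs only the terms in $L^{-1/4}$. No factor $\log m$ appears, so $\delta$ may tend to zero arbitrarily slowly.

\noindent\textit{2. Role of the moments.} Validity uses symmetry alone. The moment bound and the Riccati equation enter only in the analysis of the width.

\subsection{\Iso: Algorithm and regret bound}
Let $\cM=\{\lceil e^{\sqrt j}\rceil:j=0,1,\dots\}$ and $L_t=\lceil\log t+4\log(1+\log t)\rceil$. Like \texttt{SeqHuberUCB} \citep{basu}, Algorithm~\ref{alg} recomputes its estimates on a sparse grid. Consecutive points of our grid have ratio at most $3$, and this ratio tends to $1$.

\begin{algorithm}[ht]
\caption{\Iso}\label{alg}
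\begin{algorithmic}[1]
\Require $\eps$
\State Pull each arm once.
\For{$t=k+1,k+2,\dots$}
\State For each arm $i$, let $m_i$ be the largest point of $\cM$ not exceeding $T_i(t-1)$.
\State Let $I_i(t)$ be $U_{L_t}$ evaluated on the first $m_i$ rewards of arm $i$.
\State Pull an arm that maximizes $I_i(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Upper bound on the number of suboptimal pulls]\label{th:regret}
Suppose that all inliers are symmetric, and let $\mu_i+Y_i$ have law $P_i$.

\noindent\textbf{(a) Finite time.} Let $G_i=(1-\eps)\sup_{g\in\cG}\E g(\Delta_i-Y_i)-2\eps$. If $G_i>0$, then for all $n\ge k$,
\[\E[T_i(n)]\le\frac{216L_n}{G_i^2}+6.\]
For $\Delta_i>0$ and every $q>0$,
\[G_i\ge\frac{(1-\eps)\Delta_i}{(q+1)^{1/q}\|Y_i+\Delta_iV\|_q}-2\eps.\]
In particular, $G_i>0$ if $\eps<1/3$ and \eqref{eq:D} holds.

\noindent\textbf{(b) Sharp constant.} In the limit of Theorem~\ref{th:lower}(b), uniformly over instances with $P_i\in\cS_2(\sigma)$ and $\Delta_i=\Delta$,
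\[\limsup_{n\to\infty}\frac{\E[T_i(n)]}{\log n}\le\frac{(2+o(1))\,\sigma^2}{\Delta^2\,\Gamma(x)^2}.\]
\end{Theorem}

\paragraph{Discussions on the Upper Bound.}

\noindent 1. \textit{The corrupted gap.} The lower and upper bounds of \citet{basu} shift the gap by $2\sigma\eps$ and $32\sigma\eps$ respectively. For symmetric inliers, both of our bounds involve the same effective gap $\Delta\,\Gamma(2\eps\sigma/\Delta)$, which vanishes at $\Delta=2\sqrt3\sigma\eps$.

\noindent 2. \textit{Very heavy tails.} For every $q>0$, part (a) gives $O((1+\sigma^2/\Delta_i^2)\log n)$ pulls on $\cS_q(\sigma)$ once $\eps$ and $\eps\sigma/\Delta_i$ are small enough. The constants depend only on $q$.

\subsection{Computational Details}
Suppose that $\theta$ is not one of the averages $(X_j+X_l)/2$, $j\le l$. Order the signs $s_j=\mathrm{sign}(\theta-X_j)$ by increasing $|\theta-X_j|$, and let $z$ be the positive part of their nondecreasing least-squares fit. In formula \eqref{eq:dual} of the Appendix, write $g(\theta-X_j)=s_jb_j/\beta$ with $0\le b_1\le\dots\le b_m\le\beta$. The maximizer is the clipped fit $b_j=\min(z_j,\beta)$. An isotonic fit equals the average of the signs on each of its level sets, so
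\[\Lambda(\theta)=\sup_{\beta>0}\frac1\beta\Big(\frac1m\sum_{j=1}^m\rho_\beta(z_j)-\frac{\tau_+^2}{2}\Big),\qquad\rho_\beta(u)=\int_0^u\psi_\beta.\]
Thus Huber's loss reappears, applied to the isotonic regression of the signs.

On sorted data this takes $O(m)$ operations. Since $\Lambda$ is constant between consecutive pairwise averages, $U_L$ is one of them or $+\infty$. Binary search with linear-time selection in sorted matrices \citep{fj} finds it in time $O(m\log m)$. An index changes only when $m_i$ or $L_t$ does, so \Iso\ runs in total time $O(n\log^2n+kn)$.

\section{Conclusion}
For symmetric heavy-tailed rewards corrupted by Nature, the minimax influence function solves a Riccati equation, and Huber's estimator is strictly suboptimal under a variance bound. A single isotonic procedure attains the sharp error for every moment order, and the sharp worst-case regret constant under a variance bound. Apart from Lemma~\ref{lem:bias}, sharpness is asymptotic, and our correction terms decay slowly. We have not evaluated the algorithm experimentally. Adapting to an unknown $\eps$ and extending the sharp constant to vector-valued observations remain open.

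\appendix
\section{Proof of Theorems}
Besides the inequalities of Hoeffding and Bernstein, we use two published results.

\noindent\textit{Kolmogorov's lower bound} \citep[Lemma~8.1]{lt}. For each $\kappa>0$ there are $C_\kappa,c_\kappa>0$ with the following property. If $\xi_j$ are independent and centred, $|\xi_j|\le A$ and $s^2=\sum\E\xi_j^2$, then
\[\P\Big(\sum\xi_j>u\Big)\ge e^{-(1+\kappa)u^2/(2s^2)}\qquad\text{for }C_\kappa s\le u\le c_\kappa s^2/A.\]

\noindent\textit{Sub-Gaussian vectors} \citep{hsu}. If $\xi\in\R^K$ satisfies $\E e^{\langle v,\xi\rangle}\le e^{|v|^2/2}$ for all $v$, then
\[\P\big(|\xi|^2>K+2\sqrt{KL}+2L\big)\le e^{-L}.\]

The next lemma replaces a Taylor expansion. It holds uniformly over inliers, including lattice laws.

\begin{Lemma}[Symmetry smooths a shift]\label{lem:smooth}
Let $Y$ be symmetric about $0$, $g\in\cG\cap C^1$, $\Delta>0$ and $Z=Y+\Delta V$. Then
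\[M\triangleq\E g(\Delta-Y)=\Delta\,\E g'(Z),\qquad\E g(\Delta-Y)^2\le\E g(Z)^2+2M.\]
\end{Lemma}

\subsection{Proof of Theorem~\ref{th:lower}: Lower Bounds}
\textbf{Estimation.} By passing to subsequences, we may assume that $\eps/\tau$ converges in $[0,\infty]$. Fix $y\in(0,1)$ and let $d=2yR_q(\eps,\tau)$. We construct $\eps$-corruptions $Q_0,Q_1$ of laws in $\cS_q(1)$ with centres $0$ and $d$. For every estimator,
\[Q_0^{\otimes m}(\hat\mu\ge d/2)+Q_1^{\otimes m}(\hat\mu<d/2)\ge\int\min(dQ_0^{\otimes m},dQ_1^{\otimes m}).\]
If the right side exceeds $2\delta$, then $r_q^*\ge d/2$, which proves the claim.

\textit{Case 1: the limit is in $(0,\infty)$.} Choose $\lambda$ such that $\alpha_\lambda/\gamma_\lambda$ equals the limit. Then $R_q(\eps,\tau)\sim\eps/\alpha_\lambda\sim\tau/\gamma_\lambda$. Apply Lemma~\ref{lem:pair} to the density of $\overline W_\lambda$. The pair is admissible because $\eta\sim\alpha_\lambda d/2\sim y\eps$. The integral is at least $Q_0^{\otimes m}(\sum_j\ell(X_j)>0)$. Use Kolmogorov's bound for the centred variables $\ell(X_j)-\E_{Q_0}\ell$, with
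\[s^2\sim m\gamma_\lambda^2d^2\sim8y^2\log(1/\delta),\qquad u=m\KL(Q_0,Q_1)\sim s^2/2,\qquad A=O(d).\]
Since $u/s\to\infty$ and $uA/s^2\to0$, the probability is at least $\delta^{y^2+o(1)}$. This eventually exceeds $2\delta$.

\textit{Case 2: the limit is $0$.} Here $R_q(\eps,\tau)\sim\tau R_q(0,1)$. By monotonicity, $R_q(0,1)\le R_q(\alpha_\lambda/\gamma_\lambda,1)=1/\gamma_\lambda$. Lemma~\ref{lem:ode} therefore provides $\lambda$ with $y'=y\widetilde\gamma_\lambda R_q(0,1)<1$. Apply Lemma~\ref{lem:pair} to the untruncated density, rescaled to have unit $q$-th moment. Then $\eta=0$ and $\widetilde\gamma_\lambda d\sim2y'\tau$. The argument of Case~1 applies with $y'$ in place of $y$.

\textit{Case 3: the limit is $\infty$.} Let $b=(q+1)^{1/q}$, so that $d\sim2yb\eps$. The uniform laws on $[-b,b]$ and $[d-b,d+b]$ lie in $\cS_q(1)$. The uniform law on $[-b,d+b]$ is eventually an $\eps$-corruption of both, so we can take $Q_0=Q_1$.

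\medskip\noindent\textbf{Regret.} Take $\sigma=1$. Since $D(\eps)\sim\sqrt3x\Delta$, we have $\Delta>D(\eps)$ for small $\Delta$.

Let the observations of arm $1$ be uniform on an interval of length $2\sqrt3/(1-\eps)$. This law is an $\eps$-corruption of the uniform laws on the upper and lower subintervals of length $2\sqrt3$, both of which have variance $1$. Position the interval so that their centres are $\Delta$ and $\Delta-D_0$, where $D_0=2\sqrt3\eps/(1-\eps)\le D(\eps)$.

Fix $x'\in(0,x)$ and choose $\lambda$ with $(\alpha_\lambda,\gamma_\lambda)=(x',\Gamma(x'))$. Apply Lemma~\ref{lem:pair} to $\overline W_\lambda$ with
\[d=\Delta-D_0+D(\eps)+\eps^2\sim\Delta.\]
The pair is admissible because $\eta\sim x'\Delta/2$ and $\eps=x\Delta/2$.

In the base instance, arm $1$ has centre $\Delta$, and every other arm has law $Q_0$ and centre $0$. In the alternative, arm $i$ has law $Q_1$ and centre $d$, while arm $1$ has the same observations but centre $\Delta-D_0$. Arm $i$ is then the unique best arm. All nonzero gaps exceed $D(\eps)$ in both instances.

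By Markov's inequality and Definition~\ref{def:good}, the sum $p_n=\P(T_i(n)>n/2)+\P_{\rm alt}(T_i(n)\le n/2)$ is at most $n^{-1+o(1)}$. The chain rule and the Bretagnolle--Huber inequality give
\[\E[T_i(n)]\,\KL(Q_0,Q_1)\ge\log\frac1{2p_n}\ge(1-o(1))\log n.\]
Finally, $\KL(Q_0,Q_1)\sim\Gamma(x')^2\Delta^2/2$. Let $x'\uparrow x$ sufficiently slowly as $\Delta\to0$.

\subsection{Proof of Theorem~\ref{th:huber}: Huber's Estimator}
Let $r=yR_\Hub(\eps,\tau)$. The assumptions give $r=O(\eps)$ and $m\eps^2\to\infty$. Let $p=\min\{1,(\beta+r)^{-2}\}$. Give the inliers mass $1-p$ at $0$ and mass $p/2$ at each of $\pm(\beta+r)$. Put the outliers at $\beta+r$.

The variables $\xi_j=\psi_\beta(X_j-r)/\beta$ lie in $[-1,1]$, and $\sum\xi_j>0$ implies $\Hub_\beta>r$. Their mean is
\[\E\xi_j=\eps-(1-\eps)(1-p)\min(1,r/\beta).\]
Pass to a subsequence along which $\beta\to b\in[0,\infty]$. The subtracted term is eventually zero if $b<1$, and it is $o(\eps)$ if $b=1$ or $b=\infty$. In these cases Chebyshev's inequality gives $\P(\sum\xi_j>0)\to1$.

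If $1<b<\infty$, then $\Var\,\xi_j\to b^{-2}$. Since $(1-b^{-2})r\le y(b\eps+\tau)$, for any fixed $y'\in(y,1)$ we eventually have
\[\E\xi_j\ge\eps-y'(\eps+\tau/b)\ge-y'\tau/b.\]
Kolmogorov's bound with $u=my'\tau/b$ gives $\P(\sum\xi_j>0)\ge\delta^{y'^2+o(1)}>\delta$.

\subsection{Proof of Theorem~\ref{th:conc}: Validity and Width}
\textbf{Validity.} If $\tau_+\ge1$, then $\Lambda=0$ and $U_L=\infty$. Otherwise $m>2L\ge K$, where $K=\lceil\sqrt L\rceil\le2\sqrt L$.

\noindent\textbf{Step 1.} \textit{Blocks.} For each inlier, write $\mu-X_j=s_j|Y_j|$ with an independent uniform sign $s_j$. Condition on the set of inliers and on their values $|Y_j|$. Sort them by $|Y_j|$ and cut them into at most $K$ consecutive blocks, each of length at most $\lceil m/K\rceil\le2m/K$. Let $S_B$ be the sum of the signs in block $B$.

\noindent\textbf{Step 2.} \textit{Three events.} Each of the following fails with probability at most $e^{-L}$.
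\begin{enumerate}[label=(\roman*),nosep]
\item There are at most $m(\eps+\tau_L\sqrt\eps+\tau_L^2/3)$ outliers. This is Bernstein's inequality, applied before conditioning.
\item We have $(\sum_BS_B^2/|B|)^{1/2}\le\sqrt K+\sqrt{2L}\le\sqrt m\,\tau_+$. This is the bound for sub-Gaussian vectors.
\item The signs in every final segment of every block sum to at most $2m\tau_L/\sqrt K$. By Hoeffding's maximal inequality, this fails with probability at most $Ke^{-2L}\le e^{-L}$.
\end{enumerate}

\noindent\textbf{Step 3.} \textit{All functions at once.} For $g\in\cG$, the weights $b_j=g(|Y_j|)$ are nondecreasing and lie in $[0,1]$. Let $b_B$ be the smallest weight in $B$. On the three events,
\[\sum_{\text{inliers}}b_js_j=\sum_Bb_BS_B+\sum_B\sum_{j\in B}(b_j-b_B)s_j\le\sqrt m\,\tau_+\Big(\sum_jb_j^2\Big)^{1/2}+2m\tau_LL^{-1/4}.\]
The first term uses Cauchy--Schwarz and (ii). The double sum is a combination of final-segment sums with nonnegative coefficients that add up to at most $1$, so (iii) applies. Each outlier contributes at most $1$ to $\sum_jg(\mu-X_j)$. Hence $\Lambda(\mu)\le\eps_+$, and $U_L\ge\mu$.

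\medskip\noindent\textbf{Width.} Condition \eqref{eq:power} forces $\omega<1$. Let $Z=Y+\Delta V$, and take $g$ from Lemma~\ref{lem:R}(b) for the arguments of $R_q$ in \eqref{eq:power}. Put $M=\E g(\Delta-Y)$ and $w=\|g(Z)\|_2$. Lemma~\ref{lem:smooth} and \eqref{eq:power} give
\begin{equation}\label{eq:signal}
(1-\eps-\sqrt\omega)M\ge\eps+\eps_++\omega\sqrt\eps+2\omega^{3/2}+\omega w.
\end{equation}
The variable $F=g(\mu+\Delta-X)$ satisfies $\E F\ge(1-\eps)M-\eps$ and $\E F^2\le w^2+2M+\eps$. By the inequalities of Bernstein and Hoeffding, with probability at least $1-2e^{-m\zeta^2/2}$,
\[P_mF\ge\E F-\zeta\sqrt{\E F^2}-\tfrac23\zeta^2,\qquad P_mF^2\le\E F^2+\zeta/2.\]
On this event, using $\omega\sqrt{2M}\le\sqrt\omega M+\omega^{3/2}/2$ and $\zeta\le\omega<1$, we obtain
\begin{align*}
\Lambda(\mu+\Delta)&\ge(1-\eps)M-\eps-\tfrac23\zeta^2-\omega\big(w+\sqrt{2M}+\sqrt\eps+\sqrt{\zeta/2}\big)\\
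&\ge(1-\eps-\sqrt\omega)M-\eps-\omega w-\omega\sqrt\eps-\big(\tfrac23+\tfrac12+\tfrac1{\sqrt2}\big)\omega^{3/2}.
\end{align*}
The last bracket is less than $2$, so \eqref{eq:signal} yields $\Lambda(\mu+\Delta)>\eps_+$. Lemma~\ref{lem:mono} concludes the proof.

\subsection{Proof of Theorem~\ref{th:regret}: Regret of \Iso}
\textbf{Step 1.} \textit{Counting pulls.} Fix an optimal arm. There are at most $1+\log^2t$ grid points up to $t$. By Theorem~\ref{th:conc}(a), the expected number of rounds in which the index of this arm is below $\mu_\star$ is at most
\[\sum_{t\ge2}3(1+\log^2t)e^{-L_t}\le\sum_{t\ge2}\frac3{t(1+\log t)^2}\le3.\]
Let $U_{i,m}$ be $U_{L_n}$ evaluated on the first $m$ rewards of arm $i$. Write $m'$ for the successor of $m$ in $\cM$. For $m_0\ge1$, let $\overline m_0\le3m_0$ be the first grid point that is at least $m_0$. Since $U_L$ is nondecreasing in $L$,
\begin{equation}\label{eq:count}
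\E[T_i(n)]\le\overline m_0+3+\sum_{m\in\cM,\ m_0\le m\le n}(m'-m)\,\P(U_{i,m}\ge\mu_\star).
\end{equation}

\noindent\textbf{Step 2.} \textit{Part (a).} Note that $G_i\le1$, and that $G_i>0$ implies $\eps<1/3$. Take $m_0=72L_n/G_i^2$. For $L=L_n$ and $m\ge m_0$ we have $\tau_L\le G_i/6$, and so
\[\eps_++\tau_++\tau_L\le\eps+\big(5+\tfrac1{\sqrt3}+\tfrac1{18}\big)\tau_L<\eps+0.95\,G_i.\]
By the definition of $G_i$, some $g\in\cG$ has $\E g(\mu_\star-X)\ge\eps+0.95\,G_i$ under arm $i$. By Hoeffding's inequality, its empirical mean falls more than $\tau_L$ below its expectation with probability at most $e^{-L_n}\le1/n$. Otherwise $\Lambda(\mu_\star)\ge P_mg(\mu_\star-X)-\tau_+>\eps_+$. The sum in \eqref{eq:count} is therefore at most $3$, which proves the bound on $\E[T_i(n)]$.

To bound $G_i$, let $Z=Y_i+\Delta_iV$. We may assume $\|Z\|_q<\infty$. Apply Lemma~\ref{lem:smooth} to $g(u)=h_q(u/\|Z\|_q)/\|h_q\|_\infty$, with $h_q$ as in \eqref{eq:hq} below. For $q=2$ this gives $G_i\ge(1-\eps)\Delta_i/\sqrt{3\sigma_i^2+\Delta_i^2}-2\eps$, which is positive under \eqref{eq:D}.

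\noindent\textbf{Step 3.} \textit{Part (b).} Take $\sigma=1$, fix $y\in(0,1)$, and set
\[\tau_0=y\Delta\Gamma(x),\qquad m_0=2L_n/\tau_0^2,\qquad\zeta=\tau_0^2.\]
Suppose that $L_n^{-1/4}\le\tau_0$ and $m\ge m_0$. Then $\omega\le\tau_0+2\tau_0^2$, and the first argument of $R_2$ in \eqref{eq:power} is at most $x\Delta+O(\Delta^{3/2})$. Thus the right side of \eqref{eq:power} is at most $(1+o(1))\Delta R_2(x,y\Gamma(x))$, while the left side is $(1-o(1))\Delta$.

Since $R_2(x,y\Gamma(x))<1$, condition \eqref{eq:power} holds for all $\Delta$ below a threshold that depends only on $x$ and $y$. The sum in \eqref{eq:count} is then at most $\sum_{m\ge1}4me^{-m\zeta^2/2}$, which is finite and independent of $n$. As $n\to\infty$, we have $\overline m_0\sim2\log n/\tau_0^2$. Let $y\uparrow1$.

\section{Proof of Technical Lemmas and Corollaries}
\subsection{Proof of Lemma~\ref{lem:ode}: The Riccati Family}
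Let $\mathcal L$ be the set of $\lambda>0$ for which the derivative of the maximal solution has a zero. For $\lambda\in\mathcal L$, write $a=a_\lambda$ and $c=\varphi(a)>0$. Then $a^q=\lambda+c^2$ and $\varphi''(a)=-qa^{q-1}<0$. The zero is simple, so continuous dependence on $\lambda$ shows that $\mathcal L$ is open and that $a,c,\alpha_\lambda,\gamma_\lambda$ are continuous on it.

\textit{Small $\lambda$.} As long as $\varphi'>0$ and $\varphi^2\le\lambda$, we have $\varphi'\le2\lambda-x^q$ and $\varphi\le2\lambda x$. Hence $\varphi^2\le\lambda$ persists until $\varphi'$ vanishes or $x=1/(2\sqrt\lambda)$. For small $\lambda$, it follows that $\lambda\in\mathcal L$, $a\le(2\lambda)^{1/q}$ and $c\le\sqrt\lambda$. Since $f_\lambda(0)\ge1/(2a)$,
\[\frac{\alpha_\lambda}{\gamma_\lambda}=\frac{f_\lambda(a)}{\|\varphi_\lambda(W)\|_2}\ge\frac{e^{-2ac}}{2ac}\longrightarrow\infty.\]

\textit{The other endpoint.} Let $(0,\lambda_q)$ be the largest interval of this form in $\mathcal L$. We claim that $a_\lambda\to\infty$ as $\lambda\uparrow\lambda_q$. Otherwise $a_\lambda\le A$ along a sequence. Then $\lambda\le A^q$ and $\varphi^2\le A^q$ on $[0,a_\lambda]$, so $\lambda_q<\infty$. A subsequential limit solves \eqref{eq:riccati} at $\lambda_q$, and its derivative has a zero. Thus $\lambda_q$ belongs to the open set $\mathcal L$, which contradicts maximality.

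Fix $\lambda_0<\lambda_q$, with associated values $a_0,c_0$. For $\lambda$ near $\lambda_q$, the comparison principle gives $\varphi_\lambda\ge c_0$ on $[a_0,\infty)$. Since $f_\lambda$ decreases on $[0,a]$,
\[\E\varphi_\lambda(W)^2\ge2(a-a_0)c_0^2f_\lambda(a),\qquad f_\lambda(a)\le1/(2a).\]
Hence $\alpha_\lambda/\gamma_\lambda\to0$, and by continuity the ratio takes every positive value.

\textit{Removing the truncation.} Let $E(x)=\exp(-2\int_0^x\varphi_\lambda)$, and let $h$ be one of $1$, $x^q$ and $\varphi_\lambda^2$. We have $h\le1+x^q$ on $[a,\infty)$, and $h\ge h_0=\min(1,a_0^q,c_0^2)$ on $[a_0,a_0+1]$. Comparing $E$ with $E(a_0+1)$ gives
\[\frac{\int_a^\infty hE}{\int_0^ahE}\le\frac1{h_0}\int_a^\infty(1+x^q)e^{-2c_0(x-a_0-1)}\,dx\longrightarrow0.\]
These three integrals determine $\gamma_\lambda$ and $\widetilde\gamma_\lambda$, so $\widetilde\gamma_\lambda/\gamma_\lambda\to1$.

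\subsection{Proof of Lemma~\ref{lem:R}: Properties of $R_q$}
\textbf{Step 1.} \textit{One function works for every law.} Write $\varphi=\varphi_\lambda$, $s=\|W\|_q$ and $J=\E\varphi(W)^2$. On all of $\R$,
\[\varphi'(x)\ge\lambda+\varphi(x)^2-|x|^q.\]
Indeed, this is an equality on $[-a,a]$, and outside that interval the right side equals $a^q-|x|^q<0$. Integration by parts gives $\E\varphi'(W)=2cf_\lambda(a)+2J$. The equality on $[-a,a]$ then yields $\lambda-s^q=2cf_\lambda(a)+J$. For $Z'=sZ/\|Z\|_q$, we deduce
\[\E\varphi'(Z')\ge2cf_\lambda(a)+J+\E\varphi(Z')^2\ge2cf_\lambda(a)+2\sqrt J\,\|\varphi(Z')\|_2.\]
Multiply by $s/c$ and set $g(u)=\varphi(su/\|Z\|_q)/c$. This gives
\begin{equation}\label{eq:K}
\|Z\|_q\,\E g'(Z)\ge\alpha_\lambda+\gamma_\lambda\|g(Z)\|_2.
\end{equation}

\noindent\textbf{Step 2.} \textit{One law resists every function.} For bounded, odd, Lipschitz $h$, integration by parts and Cauchy--Schwarz give
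\begin{equation}\label{eq:C}
\E h'(\overline W_\lambda)\le\alpha_\lambda\|h\|_\infty+\gamma_\lambda\|h(\overline W_\lambda)\|_2.
\end{equation}

\noindent\textbf{Step 3.} \textit{Monotonicity.} Suppose that $(\eps,\tau)=R\cdot(\alpha_\lambda,\gamma_\lambda)$ and $(\eps',\tau')=R'\cdot(\alpha_{\lambda'},\gamma_{\lambda'})$. Apply \eqref{eq:K} to $Z=\overline W_{\lambda'}$, and then \eqref{eq:C} at $\lambda'$ to the same function $g$. With $w=\|g(Z)\|_2>0$, we get
\[\frac{R'}R\le\frac{\eps'+\tau'w}{\eps+\tau w}.\]
Thus $R_q$ is well defined and strictly increasing in each variable. It is homogeneous by definition. Monotonicity and homogeneity imply continuity, and monotone limits give the continuous extension to the boundary. Multiplying \eqref{eq:K} by $R_q$ proves (b).

\noindent\textbf{Step 4.} \textit{Explicit bounds.} For $Z=V$ we have $\E g'(Z)\le1$, so (b) gives $R_q\ge(q+1)^{1/q}\eps$. For a standard Gaussian $Z$ we have $\E g'(Z)=\E[Zg(Z)]\le\|g(Z)\|_2$, so (b) gives $R_q\ge\tau/\|Z\|_q$.

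Let $h_q$ be the odd function with $h_q'(u)=(1-|u|^q/(q+1))_+$. Whenever $\|Z\|_q\le1$,
\begin{equation}\label{eq:hq}
\E h_q'(Z)\ge\frac q{q+1},\qquad\text{and}\qquad\|h_q\|_\infty=\frac q{q+1}(q+1)^{1/q}.
\end{equation}
Inserting $h_q$ in \eqref{eq:C} gives $R_q\le(q+1)^{1/q}(\eps+\tau)$, which completes (a). For $q=2$, the bound $|h_2(u)|\le|u|$ improves this to $R_2\le\sqrt3\eps+\frac32\tau$.

Finally, let $q=2$ and insert $h=\psi_b$ with $b>1$. Since $\overline W_\lambda$ has a density, Chebyshev's inequality is strict and $\E h'(\overline W_\lambda)>1-b^{-2}$. Hence $R_2<(b\eps+\tau)/(1-b^{-2})$ for $\eps,\tau>0$. The infimum over $b$ is attained, so $R_2<R_\Hub$. At $\tau=0$ the two values are $\sqrt3\eps$ and $\frac{3\sqrt3}2\eps$. Letting $\eps\to0$ and then $b\to\infty$ gives $R_2(0,\tau)=\tau$.

\subsection{Proof of Lemma~\ref{lem:bias}: Exact Minimax Bias}
We have $g'(u)\ge\frac3{2b}(1-u^2/b^2)$ and $\E(Y+rV)^2\le b^2/3$. By Lemma~\ref{lem:smooth}, $\E g(r-Y)\ge r/b$. Since $(1-\eps)r=\eps b$,
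\[\E g(\mu+r-X)\ge(1-\eps)r/b-\eps=0.\]
The map $\theta\mapsto\E g(\theta-X)$ is nondecreasing. Its derivative at $\mu+r$ is positive, because $\P(0\le Y\le\sigma)>0$ and $\max(r,\sigma)<b$. So no root exceeds $\mu+r$. The other side follows by reflection.

If $\eps=1/N$, consider the uniform law on $N$ points with spacing $2r$. It is an $\eps$-corruption of the uniform laws on the first $N-1$ points and on the last $N-1$ points. These are symmetric, their centres differ by $2r$, and their variance is $(2r)^2N(N-2)/12=\sigma^2$.

\subsection{Proof of Lemma~\ref{lem:pair}: The Likelihood Ratio}
Let $p_j=f(\cdot-jd)$ and $\eta=\int_{a-d}^af$, with $\eta=0$ if $a=\infty$. Give $Q_j$ the density
\[\frac{p_j+p_{1-j}\mathbf 1\{p_j=0\}}{1+\eta}\ \ge\ (1-\eta)p_j.\]
Then $\ell=0$ where exactly one of $p_0,p_1$ is positive. Where both are positive, $\ell(x)=dS(x)+O(d^2)$ uniformly. Hence $\|\ell\|_\infty=O(d)$ and $\E_{Q_0}\ell^2\sim\gamma^2d^2$. Expanding $\E_{Q_0}e^\ell=1$ gives $-\E_{Q_0}\ell=\frac12\E_{Q_0}\ell^2+O(d^3)$, and the remaining claims follow.

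\subsection{Proof of Lemma~\ref{lem:mono}: Monotonicity}
For $v\ge0$ we have $\tau_+\sqrt v=\inf_{\beta>0}\{\beta v/2+\tau_+^2/(2\beta)\}$. Therefore
\begin{equation}\label{eq:dual}
\Lambda(\theta)=\sup_{\beta>0}\ \sup_{g\in\cG}\Big\{P_m\Big[g(\theta-X)-\frac\beta2g(\theta-X)^2\Big]-\frac{\tau_+^2}{2\beta}\Big\}.
\end{equation}
Clipping $g$ to $[-1/\beta,1/\beta]$ does not decrease $g-\beta g^2/2$ at any point, and makes this function nondecreasing. So $\Lambda$ is a supremum of continuous nondecreasing functions of $\theta$. It is therefore nondecreasing and left-continuous.

\subsection{Proof of Lemma~\ref{lem:smooth}: Symmetry Smooths a Shift}
Since $Y$ is symmetric and $g$ is odd,
\[M=\tfrac12\E[g(Y+\Delta)-g(Y-\Delta)]=\Delta\,\E g'(Z),\qquad\E g(\Delta-Y)^2=\tfrac12\E[g(Y+\Delta)^2+g(Y-\Delta)^2].\]
Also $g(Y\pm\Delta)^2-g(Z)^2\le2|g(Y\pm\Delta)-g(Z)|$, and $g(Z)$ lies between $g(Y-\Delta)$ and $g(Y+\Delta)$. Averaging the two inequalities and taking expectations gives $\E g(\Delta-Y)^2-\E g(Z)^2\le2M$.

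\subsection{Proof of Corollary~\ref{cor:est}: Simultaneous Minimaxity}
By equivariance, take $\sigma=1$. With $\zeta=\tau_L\sim\tau$, the arguments of $R_q$ in \eqref{eq:power} are $2\eps+o(\tau)$ and $(2+o(1))\tau$. The function $R_q$ is homogeneous, and it is positive and uniformly continuous on the segment $\{\eps+\tau=1\}$. Its value in \eqref{eq:power} is therefore $(2+o(1))R_q(\eps,\tau)$.

Moreover, $\|Y+\Delta V\|_q$ is at most $1+\Delta$ if $q\ge1$, and at most $(1+\Delta^q)^{1/q}$ if $q<1$. So \eqref{eq:power} holds for some $\Delta=(2+o(1))R_q(\eps,\tau)$ that does not depend on the law.

Apply Theorem~\ref{th:conc} to the sample and to its reflection. With probability at least $1-10e^{-L}=1-\delta$,
\[\mu\le U_L(X)<\mu+\Delta\qquad\text{and}\qquad\mu-\Delta<-U_L(-X)\le\mu.\]
On this event, $|\hat\mu-\mu|<\Delta/2$. Theorem~\ref{th:lower}(a) supplies the matching lower bound.

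\end{document}
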